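\documentclass[10pt]{amsart}
\usepackage[text={420pt,660pt},centering]{geometry}
\usepackage{amssymb,mathtools,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bE}{\mathbf E}
\newcommand{\bP}{\mathbf P}
\newcommand{\sS}{\mathscr S}
\newcommand{\mcl}{\mathcal}
\newcommand{\msf}{\mathsf}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\renewcommand{\d}{\mathrm d}
\renewcommand{\bar}{\overline}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Finite-size bounds for non-convex spherical spin glasses]{Finite-size bounds and fluctuations for the free energy of non-convex multi-species spherical spin glasses}
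\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider Gaussian spin glasses on a product of finitely many spheres, each with at least two coordinates. The covariance function is an everywhere convergent power series that need not be convex, and external fields are allowed. We show that the expected free energy is within $O(N^{-4/7})$ of the variational formula of Chen and Mourrat, evaluated at the actual species proportions. This holds at every temperature and for the ground state. Without external field, the formula is a one-sided bound for every $N$. When the temperature is positive and the proportions converge to positive limits, we also prove a central limit theorem centered at the formula, with an explicit and possibly vanishing variance. In that setting, the rate improves to $N^{-2/3}$ if there is no external field and no interaction of degree one or two.
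\end{abstract}

\maketitle

\section{Introduction}
\label{s.intro}

Chen and Mourrat \cite{CM} recently identified the limit free energy of multi-species spherical spin glasses whose covariance function need not be convex. Our purpose is to bound the error in their theorem, accurately enough to determine the next term of the expansion, which is random.

We work in their setting. Given a finite set $\sS$ of species, we split $\{1,\ldots,N\}$ into sets $(I_{N,s})_{s\in\sS}$ of cardinalities $N_s\ge2$, and write $\lambda_N:=(N_s/N)_{s\in\sS}$. For $\sigma\in\R^N$, let $\sigma^{(s)}:=(\sigma_i)_{i\in I_{N,s}}$. We denote by $P_N$ the uniform probability measure on
\[
\Sigma_N:=\{\sigma\in\R^N:\ |\sigma^{(s)}|^2=N_s\text{ for every }s\in\sS\}.
\]
Let $\xi(x)=\sum_\kappa\xi_\kappa x^\kappa$ be a power series indexed by the nonzero multi-indices $\kappa\in\mathbb Z_+^\sS$, with coefficients $\xi_\kappa\ge0$, that converges on all of $\R^\sS$. The Hamiltonian $H_N$ is the centered Gaussian field such that
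\[
\E[H_N(\sigma)H_N(\sigma')]=N\xi\Big(\big(N^{-1}\sigma^{(s)}\cdot\sigma'^{(s)}\big)_{s\in\sS}\Big).
\]
For $t\ge0$ and an external field $h\in\R^\sS$, we put
\[
H^t_N(\sigma):=\sqrt{2t}\,H_N(\sigma)-Nt\xi(\lambda_N)+\sum_{s\in\sS}h^s\sum_{i\in I_{N,s}}\sigma_i,
\qquad
F_N(t):=-\frac1N\log\int e^{H_N^t}\,\d P_N .
\]

The theorem of \cite{CM} concerns an enriched version of $\E F_N(t)$. A \emph{path} is a right-continuous nondecreasing map $q:[0,1)\to\R_+$, and $q(1)$ denotes its limit at $1$. We write $\mcl Q_1$, $\mcl Q_\infty$ and $\mcl Q_{\le1}$ for the sets of paths that are respectively integrable, bounded, and bounded by $1$. Let $\mathfrak R$ be a Poisson--Dirichlet cascade whose overlap $\alpha\wedge\alpha'$ is uniform on $[0,1]$. For $q\in\mcl Q_\infty^\sS$, let $(\msf w_i)_{i\le N}$ be independent centered Gaussian fields, with covariance $q^s(\alpha\wedge\alpha')$ when $i\in I_{N,s}$, and set
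\[
\bar F_N(t,q):=-\frac1N\E\log\iint\exp\Big(H^t_N(\sigma)+\sqrt2\sum_{i=1}^N\msf w_i(\alpha)\sigma_i-Nq(1)\cdot\lambda_N\Big)P_N(\d\sigma)\,\mathfrak R(\d\alpha).
\]
This function extends by continuity to $q\in\mcl Q_1^\sS$, and $\bar F_N(t,0)=\E F_N(t)$. For a probability vector $\lambda$ with positive entries, we write $\lambda x:=(\lambda_sx_s)_{s\in\sS}$ and
\begin{equation}
\label{e.hopf}
f_\lambda(t,q):=\sup_{a\in\mcl Q_{\le1}^\sS}\ \inf_{\rho\in\mcl Q_\infty^\sS}\Big\{\sum_{s\in\sS}\lambda_s\Big(\psi^\circ_{h^s}(\rho^s)+\int_0^1(q^s-\rho^s)a^s\Big)+t\int_0^1\xi(\lambda a)\Big\},
\end{equation}
where $\psi^\circ_{h^s}$ is the explicit functional recalled in \eqref{e.psi} below. Theorem~1.1 of \cite{CM} states that
\begin{equation}
\label{e.CM}
\lambda_N\to\lambda\in(0,1]^\sS\quad\Longrightarrow\quad\bar F_N(t,q)\to f_\lambda(t,q).
\end{equation}
It is stated there for square-integrable $q$, and extends to $\mcl Q_1^\sS$ since both sides are $1$-Lipschitz in $L^1$. We write $|h|_1:=\sum_s|h^s|$. Our main result is the following.

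\begin{theorem}
\label{t.main}
There is a constant $C<\infty$, depending only on $|\sS|$ and $\xi$, such that for all species sizes $N_s\ge2$ and every $t\ge0$, $q\in\mcl Q_1^\sS$ and $h\in\R^\sS$,
\begin{equation}
\label{e.main}
-\frac{|h|_1}{N}\le\bar F_N(t,q)-f_{\lambda_N}(t,q)\le C\big(1+t+|q|_{L^1}+|h|^2\big)^{1/2}N^{-4/7}.
\end{equation}
\end{theorem}

For $h=0$, the first inequality has no error term, like Guerra's bound \cite{Gue} for convex models. The second one grows only linearly in the inverse temperature, so it passes to zero temperature.

\begin{corollary}
\label{c.ground}
The limit $\msf e_{\lambda_N}:=\lim_{b\to\infty}b^{-1}\big(\frac{b^2}2\xi(\lambda_N)-f_{\lambda_N}(\frac{b^2}2,0)\big)$, in which $f_{\lambda_N}$ is computed with the external field $bh$, exists. With $C$ as in Theorem~\ref{t.main},
\[
-C(1+|h|)N^{-4/7}\le\frac1N\E\max_{\sigma\in\Sigma_N}\Big(H_N(\sigma)+\sum_{s\in\sS}h^s\sum_{i\in I_{N,s}}\sigma_i\Big)-\msf e_{\lambda_N}\le\frac{|h|_1}N .
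\]
\end{corollary}

Since $4/7>1/2$, the error in \eqref{e.main} is negligible on the scale of Gaussian fluctuations. To describe these, we define, for $a\in\mcl Q_{\le1}$ and $m\in[0,1)$,
\begin{equation}
\label{e.S}
g_a(r):=\int_0^1(a(u)-r)_+\,\d u,
\qquad
\mcl S_m(a):=\frac12\int_0^1\Big(\frac1{1-r-(1-m)g_a(r)}-\frac1{1-r}\Big)\d r\in[0,\infty].
\end{equation}

\begin{theorem}
\label{t.clt}
Fix $t\ge0$ and $h\in\R^\sS$, and assume that $\lambda_N\to\lambda\in(0,1]^\sS$. Let $a_*$ be the unique maximizer over $\mcl Q_{\le1}^\sS$ of
\begin{equation}
\label{e.CS}
a\mapsto t\int_0^1\xi(\lambda a)+\sum_{s\in\sS}\lambda_s\Big(\frac{(h^s)^2}2\int_0^1a^s-\mcl S_0(a^s)\Big),
\end{equation}
and let $\theta_s:=1-\int_0^1a_*^s>0$. Then $\sqrt N\,(F_N(t)-f_{\lambda_N}(t,0))$ converges in law to a centered Gaussian random variable with variance
\begin{equation}
\label{e.variance}
\msf v=2t\xi(\lambda a_*(0))-\frac12\sum_{s\in\sS}\lambda_s\Big(\frac{a_*^s(0)}{\theta_s}-(h^s)^2\theta_s\Big)^2 .
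\end{equation}
We have $\msf v>0$ if $t>0$, $\xi\ne0$, and $h^s\neq0$ for every $s$. We have $\msf v=0$ if $h=0$ and $\nabla\xi(0)=0$.
\end{theorem}

We do not expect the exponent $4/7$ to be optimal. The Tracy--Widom fluctuations of the bipartite model \cite{BaikLee} suggest that the best general exponent is $2/3$. We reach this value for a class of models that contains all monomials of degree at least three.

\begin{theorem}
\label{t.cubic}
Fix $t\ge0$. Assume that $h=0$, that $\xi$ has no term of degree one or two, and that $\lambda_N\to\lambda\in(0,1]^\sS$. Then $0\le\E F_N(t)-f_{\lambda_N}(t,0)=O(N^{-2/3})$.
\end{theorem}

For convex $\xi$, the limit free energy of multi-species spherical models was found in \cite{BS}. Beyond convexity, and besides \cite{CM}, the limit has been identified for Ising spins in \cite{CIM,BM}, for spherical vector spins in \cite{Chen}, and for general vector spins in \cite{BCHIM}; see also \cite{Ho} for its existence. The equivalence between \eqref{e.hopf} and the Crisanti--Sommers formula, and the uniqueness of the maximizer of the latter, are shown in \cite{convex}. The best rate of convergence that we know of in the literature for a general class of non-convex models is $N^{-1/4}$. It is proved for centered Ising spins in \cite{CCM}; see also \cite{BM}. For the Sherrington--Kirkpatrick model without external field, Aronow and Lopatto \cite{AL} obtained the rate $N^{-1/2}$ at all temperatures, and the rate $N^{-2/3}$ at low temperature using the structure of the Parisi measure. Central limit theorems centered at the mean were proved for even one-species models with an external field in \cite{CDP} (Ising spins) and \cite{ChenSen} (spherical ground states). For several species, fluctuations were studied in the replica-symmetric regime in \cite{DW}, and for the bipartite spherical model without external field in \cite{BaikLee}. Theorems~\ref{t.main} and~\ref{t.clt} need no assumption on the pattern of replica symmetry breaking.

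Our proof builds on two recent ideas. The first is the convexity of the free energy of a system with a transitive symmetry, due to Boursier, Chen, Ho, Issa and Mourrat \cite{BCHIM}. The second is the method of \cite{AL}. There, one replaces $\E\log Z$ by the tilted quantity $m^{-1}\log\E Z^m$, re-optimizes a finite-$N$ variational problem along an interpolation, and controls the overlap by the Brascamp--Lieb inequality. This gives an error of order $N^{-2/3}m^{-1/3}$ for the Sherrington--Kirkpatrick model. The argument draws a bound on a certain Hessian from the strong convexity of the covariance function. No such bound is available here, as $\nabla^2\xi$ may be indefinite, have a zero diagonal, or vanish at the origin.

We get around this by attaching a cascade field and an order parameter to \emph{every} monomial of the overlaps, and by splitting the monomials one factor at a time. Each step is then bilinear, and optimality bounds the product of two Hessian norms, though neither of them separately. A weighted cubic estimate on the overlaps, Proposition~\ref{p.cubic}, shows that this is enough to obtain the error $N^{-2/3}m^{-1/3}$ for every $\xi$. To remove the tilt, we use that the tilted free energy is concave in $m$, while the spherical variational formula is semi-convex in $m$. Extrapolating from $m$ and $2m$ to zero thus costs only $m^2$, and the choice $m\simeq N^{-2/7}$ gives \eqref{e.main}. The same estimate at $m\simeq N^{-1/2}$ determines the Laplace transform of the fluctuations.

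\medskip
\noindent\textbf{Organization of the paper.} Section~\ref{s.enriched} introduces the fields of arbitrary degree and the tilted free energy, and ends with the statement of the central estimate, Proposition~\ref{p.tilted}. Section~\ref{s.overlap} bounds the fluctuations of the overlaps. The two halves of Proposition~\ref{p.tilted} are proved in Sections~\ref{s.upper} and~\ref{s.lower}. Section~\ref{s.conclusion} removes the tilt and restores the external field, which gives Theorem~\ref{t.main} and Corollary~\ref{c.ground}. Section~\ref{s.fluct} contains the proofs of Theorems~\ref{t.clt} and~\ref{t.cubic}.

\section{Enriched model and regularity properties}
\label{s.enriched}

This section defines a free energy with one path for each monomial, records its convexity properties, and compares its initial condition with the limit. We then study the variational formula associated with a tilt $m$. From here until Subsection~\ref{s.untilt} included, we take $h=0$, fix $N$, and write $\lambda=\lambda_N$ unless stated otherwise. The constants $C$ and $c$ depend only on $|\sS|$ and $\xi$, and can be taken the same for all truncations of the series $\xi$.

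\subsection{Fields of arbitrary degree}

Fix an integer $K\ge1$, and let $\mcl K$ be the set of multi-indices $\kappa$ of degree $1\le|\kappa|\le K$. Those of degree one are denoted by $e_s$. For $\sigma\in\Sigma_N$, the tensor
\[
\Phi_\kappa(\sigma):=\bigotimes_{s\in\sS}\big(N_s^{-1/2}\sigma^{(s)}\big)^{\otimes\kappa_s}
\]
is a unit vector in a Euclidean space $\mcl H_\kappa$. We have $\Phi_\kappa(\sigma)\cdot\Phi_\kappa(\sigma')=\msf r^\kappa$, where $\msf r_s:=\sigma^{(s)}\cdot\sigma'^{(s)}/N_s$. Let $\Phi:=(\Phi_\kappa)_{\kappa\in\mcl K}$, with values in $\mcl H:=\bigoplus_\kappa\mcl H_\kappa$. A subscript $\kappa$ on a vector or a matrix refers to the corresponding component or diagonal block. Matrices carry the Hilbert--Schmidt norm.

Fix $m\in[0,1)$ and a partition $0=u_0<\cdots<u_{k+1}=1$, and set
\[
m_j:=m+(1-m)u_j,\qquad w_j:=m_{j+1}-m_j .
\]
Let $\mcl C$ be the cone of arrays $Q=(Q_{j,\kappa})_{0\le j\le k,\,\kappa\in\mcl K}$ such that $0=:Q_{-1,\kappa}\le Q_{0,\kappa}\le\cdots\le Q_{k,\kappa}$. We write $\mcl C_1$ for the set of its elements with entries at most $1$, and we use the pairing $\la Q,p\ra:=\sum_{j,\kappa}w_jQ_{j,\kappa}p_{j,\kappa}$. Given $Q\in\mcl C$, let $y_0,\ldots,y_k\in\mcl H$ have independent centered Gaussian coordinates, those of $y_{j,\kappa}$ having variance $2(Q_{j,\kappa}-Q_{j-1,\kappa})$. For $x\in\mcl H$, we define
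\begin{equation}
\label{e.recursion}
X_k(x):=\log\int e^{x\cdot\Phi}\,\d P_N,\qquad X_{j-1}(x):=\frac1{m_j}\log\E\, e^{m_jX_j(x+y_j)}\quad(0\le j\le k),
\end{equation}
where the last expression means $\E X_0(x+y_0)$ if $j=0$ and $m=0$. We then set
\[
G(Q):=\sum_{\kappa\in\mcl K}Q_{k,\kappa}-X_{-1}(0).
\]

Write $x_j:=y_0+\cdots+y_j$. Let $\bP$ be the law of $(y_0,\ldots,y_k,\sigma)$ with density
\begin{equation}
\label{e.density}
\exp\Big(x_k\cdot\Phi(\sigma)-\sum_{j=0}^kw_jX_j(x_j)-mX_{-1}(0)\Big)
\end{equation}
with respect to the product of the Gaussian law and $P_N$. We write $\bE$ for its expectation, and $\bE_j$, $\Cov_j$ for the conditional expectation and covariance given $y_0,\ldots,y_j$. Set
\[
M_j:=\bE_j\Phi(\sigma),\qquad\Gamma_j:=\Cov_j(\Phi(\sigma)),\qquad A_j:=\nabla^2X_j(x_j),\qquad p_{j,\kappa}:=\bE|M_{j,\kappa}|^2,
\]
and $M_{k+1}:=\Phi(\sigma)$. Since $(M_j)$ is a martingale, we have $p\in\mcl C_1$. We call $\sigma,\sigma'$ \emph{replicas at level $j$} if they are conditionally independent copies of $\sigma$ given $y_0,\ldots,y_j$. For such replicas, $p_{j,\kappa}=\bE\,\msf r^\kappa$.

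\begin{lemma}[Derivatives]
\label{l.derivatives}
For $0\le j\le k$, we have $\nabla X_j(x_j)=M_j$ and
\begin{equation}
\label{e.hessian}
A_j=\sum_{l=j+1}^{k+1}m_l\,\bE_j\big[(M_l-M_{l-1})^{\otimes2}\big],\qquad\text{so that}\qquad m_{j+1}\Gamma_j\le A_j\le\Gamma_j .
\end{equation}
The function $G$ is continuously differentiable on $\mcl C$, and its gradient for $\la\cdot,\cdot\ra$ is $\nabla G(Q)=p$.
\end{lemma}

\begin{proof}
Under $\bP$, the conditional law of $y_j$ given the past is its Gaussian law tilted by $e^{m_jX_j(x_j)}$, and that of $\sigma$ is $P_N$ tilted by $e^{x_k\cdot\Phi}$. Differentiating \eqref{e.recursion} gives $\nabla X_j(x_j)=M_j$, $A_k=\Gamma_k$, and $A_{j-1}=\bE_{j-1}A_j+m_j\Cov_{j-1}(M_j)$. This proves \eqref{e.hessian}. By Gaussian integration by parts, the derivative of $X_{-1}(0)$ with respect to the increment $Q_{i,\kappa}-Q_{i-1,\kappa}$ is $\bE[\tr A_{i,\kappa}+m_i|M_{i,\kappa}|^2]$. By \eqref{e.hessian}, this equals $1-\sum_{j\ge i}w_jp_{j,\kappa}$, which is continuous in $Q$.
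\end{proof}

We identify a nondecreasing sequence $(a_j)_{0\le j\le k}$ with the step path equal to $a_j$ on $[u_j,u_{j+1})$. When $\xi$ is a polynomial of degree at most $K$ and $q$ is a step path on this partition, we define the \emph{tilted free energy}
\begin{equation}
\label{e.tilted}
\bar F_N^m(t,q):=\frac1NG(Q^{t,q}),\qquad Q^{t,q}_{j,\kappa}:=Nt\xi_\kappa\lambda^\kappa+\sum_{s\in\sS}\mathbf 1_{\{\kappa=e_s\}}N_sq_j^s .
\end{equation}
Refining the partition does not change this value. Since $\nabla G\in\mcl C_1$, it is Lipschitz in $q$ for the $L^1$ norm and in $(\xi_\kappa)$ for the $\ell^1$ norm. We extend it by continuity to all $\xi$ and all $q\in\mcl Q_1^\sS$. The recursive formula for cascades \cite[Theorem~2.9]{Pan} gives $\bar F_N^0=\bar F_N$. When $q$ is constant and $m>0$,
\begin{equation}
\label{e.moment}
\bar F_N^m(t,q)=-\frac1{Nm}\log\E Z^m,\qquad Z:=\int\exp\Big(H_N^t(\sigma)+\sum_{s\in\sS}\big(\sqrt{2q^s}\,\msf g^{(s)}\cdot\sigma^{(s)}-N_sq^s\big)\Big)P_N(\d\sigma),
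\end{equation}
where $\msf g$ is an independent standard Gaussian vector in $\R^N$.

For any path $a$, we let $\hat a$ be the path that vanishes on $[0,m)$ and satisfies $\hat a(m+(1-m)u)=a(u)$. Note that $\mcl S_m(a)=\mcl S_0(\hat a)$.

\subsection{Convexity}

The group $\msf O:=\prod_sO(N_s)$ acts transitively on $\Sigma_N$. It also acts on each $\mcl H_\kappa$ by isometries, in such a way that $\Phi$ is equivariant. The functions $X_j$ and the law $\bP$ are therefore invariant under $\msf O$.

We use the following result of \cite[Theorem~1.1]{BCHIM}. Let $\nu$ be a probability measure on the unit ball of a Euclidean space. For a bounded nondecreasing path $\msf q$ of positive semidefinite matrices, let $\msf w^{\msf q}$ be the cascade field with covariance $\msf q(\alpha\wedge\alpha')$. For a bounded measurable function $\varphi$, let
\[
\psi_{\nu,\varphi}(\msf q):=-\E\log\iint\exp\big(\sqrt2\,\msf w^{\msf q}(\alpha)\cdot\tau-\tau\cdot\msf q(1)\tau+\varphi(\tau)\big)\nu(\d\tau)\,\mathfrak R(\d\alpha).
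\]
Then the function $\msf q\mapsto\sup_\varphi\{\psi_{\nu,\varphi}(\msf q)+\int\varphi\,\d\nu\}$ is convex.

\begin{lemma}[Convexity in the paths]
\label{l.convex}
The function $G$ is convex on $\mcl C$.
\end{lemma}

\begin{proof}
Let $\nu$ be the law of $|\mcl K|^{-1/2}\Phi$ under $P_N$, and let $\msf q$ act on $\mcl H_\kappa$ as multiplication by $|\mcl K|\hat Q_{\cdot,\kappa}$. This path is linear in $Q$, and $\psi_{\nu,0}(\msf q)=G(Q)$ by the recursive formula for cascades. For $\varphi=0$, the law of $\tau$ under the averaged Gibbs measure is invariant under $\msf O$, and so it is $\nu$. Jensen's inequality then gives $\psi_{\nu,\varphi}(\msf q)\le\psi_{\nu,0}(\msf q)-\int\varphi\,\d\nu$. Hence the supremum over $\varphi$ equals $G(Q)$.
\end{proof}

The next property and its proof go back to \cite{AC,WKC}.

\begin{lemma}[Concavity in the tilt]
\label{l.concave}
The function $m\mapsto\bar F_N^m(t,q)$ is concave on $[0,1)$.
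\end{lemma}

\begin{proof}
Write $y_j=LB_1$, with $L$ a matrix and $B$ a Brownian motion in $\mcl H$. Since $X_j$ is Lipschitz, the Bou\'e--Dupuis formula \cite{BD} gives
\[
X_{j-1}(x)=\sup_{v}\E\Big[X_j\Big(x+LB_1+m_jL\int_0^1v_r\,\d r\Big)-\frac{m_j}2\int_0^1|v_r|^2\,\d r\Big],
\]
where the supremum is over bounded progressively measurable processes. This identity is also true when $m_j=0$. As $m_j$ is affine in $m$, a backward induction shows that each $X_j(x)$ is jointly convex in $(m,x)$.
\end{proof}

\subsection{The spherical initial condition}

For $\rho\in\mcl Q_\infty$ and $\ell>0$, put $d_{\rho,\ell}(r):=\ell+2\int_0^1(r-\rho(u))_+\d u$ and $b_{\rho,\ell}:=d_{\rho,\ell}(\rho(1))$. The functional in \eqref{e.hopf} is defined, for $\eta\in\R$, by
\begin{equation}
\label{e.psi}
\psi^\circ_\eta(\rho):=\rho(1)-\min_{\ell>0}\Big\{\frac{\eta^2}{2\ell}+\int_0^{\rho(1)}\frac{\d r}{d_{\rho,\ell}(r)}+\frac12\big(b_{\rho,\ell}-1-\log b_{\rho,\ell}\big)\Big\}.
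\end{equation}
We write $\psi:=\psi_0^\circ$, and quote the following facts from \cite[Lemmas~2.4 and~2.9, Propositions~2.8 and~2.11]{CM}. For $\eta=0$, the minimizer is the unique $\ell$ such that $2\int_0^\infty d_{\rho,\ell}^{-2}=1$. The function $\psi$ is convex, and its derivative at $\rho$ is the path $u\mapsto1-2\int_{\rho(u)}^\infty d_{\rho,\ell}^{-2}$. Finally, $\psi(\rho)$ is the limit of $\bar F_N(0,\rho)$ for a model with one species and no external field.

We first compute the conjugate of $\psi$. This is the link between the Hopf and Crisanti--Sommers formulas observed in \cite{convex}. We give the calculation because we need the form of the optimizer.

\begin{lemma}[Conjugate of the initial condition]
\label{l.conjugate}
For $a\in\mcl Q_{\le1}$, we have
\[
\sup_{\rho\in\mcl Q_\infty}\Big\{\int_0^1\rho a-\psi(\rho)\Big\}=\mcl S_0(a).
\]
If $a(1)<1$, the supremum is attained at $\rho=\Lambda\circ a$ for an increasing function $\Lambda$ with $\Lambda(0)=0$.
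\end{lemma}

\begin{proof}
By monotone convergence along $\min(a,1-\eps)$, we may assume that $a(1)<1$. Let $\phi(r):=1-r-g_a(r)$ and $\gamma(r):=|\{a\le r\}|$, so that $\phi'=-\gamma$. Take $\Lambda(r):=\frac12\int_0^r\phi^{-2}$, $\rho:=\Lambda\circ a$ and $\ell:=1/\phi(0)$. The functions $d_{\rho,\ell}\circ\Lambda$ and $1/\phi$ agree at $0$ and both have derivative $\gamma/\phi^2$, so they are equal. A change of variables gives $2\int_{\Lambda(r)}^\infty d_{\rho,\ell}^{-2}=1-r$. Thus $\ell$ is the minimizer in \eqref{e.psi}, and the derivative of $\psi$ at $\rho$ is $a$. By convexity, $\rho$ attains the supremum. Moreover, $b_{\rho,\ell}=1/(1-a(1))$ and
\[
\int_0^1\rho a-\rho(1)=-\frac12\int_0^{a(1)}\frac{\phi+r\gamma}{\phi^2}\,\d r=-\frac{a(1)}{2\phi(a(1))}=-\frac{b_{\rho,\ell}-1}2 .
\]
The supremum is therefore $\frac12\int_0^{a(1)}\phi^{-1}+\frac12\log(1-a(1))=\mcl S_0(a)$.
\end{proof}

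For a single species with $n$ coordinates and $K=1$, we denote the function $G$ by $\Psi_n$. If the only nonzero components of $Q$ are $\pi^s:=Q_{\cdot,e_s}$, then the species are independent under $\bP$, and $G(Q)=\sum_s\Psi_{N_s}(\pi^s)$.

\begin{lemma}[Initial condition in finite dimension]
\label{l.initial}
There is a universal constant $C$ such that, for $n\ge2$ and $0\le\pi_0\le\cdots\le\pi_k$,
\begin{equation}
\label{e.initial}
n\,\psi\Big(\frac{\hat\pi}n\Big)\le\Psi_n(\pi)\le(n-1)\,\psi\Big(\frac{\hat\pi}{n-1}\Big)+C .
\end{equation}
Consequently, for $0\le a_0\le\cdots\le a_k\le1$, the conjugate $\Psi_n^*(a):=\sup_\pi\{\la\pi,a\ra-\Psi_n(\pi)\}$ satisfies
\begin{equation}
\label{e.initial.dual}
(n-1)\mcl S_m(a)-C\le\Psi_n^*(a)\le n\mcl S_m(a).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: The lower bound in \eqref{e.initial}.} For a model with one species, $\Psi_n(\pi)/n=\bar F_n(0,\rho)$ with $\rho:=\hat\pi/n$. The uniform measure on the sphere in $\R^{ln}$ is the average of the rotations of the product of $l$ uniform measures on spheres in $\R^n$. The law of the fields is rotation invariant, and the recursion \eqref{e.recursion} is additive over the $l$ factors. Jensen's inequality thus gives $\bar F_{ln}(0,\rho)\le\bar F_n(0,\rho)$, and we let $l\to\infty$.

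\smallskip
\noindent\emph{Step 2: A subsolution.} Let $n':=n-1$. Let $\gamma(r):=m_j$ for $r\in[\pi_{j-1},\pi_j)$, and $c_b(r):=b-2\int_r^{\pi_k}\gamma$. For $r\in[0,\pi_k]$ and $x\in\R^n$, we set
\[
U(r,x):=\min_{b:\,c_b(r)>0}\Big\{\frac{|x|^2}{2c_b(r)}+n'\int_r^{\pi_k}\frac1{c_b}+\frac{b-n'}2-\frac{n'}2\log\frac b{n'}\Big\}.
\]
Rescaling \eqref{e.psi} shows that $U(0,0)=\pi_k-n'\psi(\hat\pi/n')$. The expression in braces diverges at both ends of the range of $b$. Its second derivative in $b$, which we call $\Omega$, is larger than $|x|^2/c_b(r)^3$. The minimizer is thus unique, and $U$ is continuous, and smooth on each strip $[\pi_{j-1},\pi_j]\times\R^n$. Writing $c$ for the value of $c_b(r)$ at the minimizer, we find
\[
\nabla U=\frac xc,\qquad\Delta U=\frac nc-\frac{|x|^2}{c^4\Omega}\ge\frac{n'}c,\qquad\partial_rU=-\gamma\frac{|x|^2}{c^2}-\frac{n'}c .
\]
Hence $\partial_rU+\Delta U+\gamma|\nabla U|^2\ge0$. Stationarity in $b$ also gives $|\nabla U|\le1$. By It\^o's formula,
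\[
U(\pi_{j-1},x)\le\frac1{m_j}\log\E\, e^{m_jU(\pi_j,x+y_j)} .
\]
The upper bound in \eqref{e.initial} follows by induction once we know that $X_k\ge U(\pi_k,\cdot)-C$.

\smallskip
\noindent\emph{Step 3: The terminal condition.} We parametrize the coordinate of a unit vector along $x$ as $\tanh u$. This gives
\[
e^{X_k(x)}=\frac{\int_\R e^{\omega(u)}\d u}{\int_\R(\cosh u)^{-n'}\d u},\qquad\omega(u):=|x|\tanh u-n'\log\cosh u .
\]
The denominator is at most $C/\sqrt{n'}$. The maximizer $u_*\ge0$ of $\omega$ satisfies $|x|\cosh^{-2}u_*=n'\tanh u_*\le n'$, so $\omega''\ge-3n'$ on $[u_*,\infty)$. Therefore $X_k(x)\ge\omega(u_*)-C$. The choice $b=n'\cosh^2u_*$ shows that $U(\pi_k,x)\le\omega(u_*)$, and \eqref{e.initial} is proved.

\smallskip
\noindent\emph{Step 4: The conjugate.} Since $\la\pi,a\ra=\int_0^1\hat\pi\hat a$, the bounds \eqref{e.initial.dual} follow from \eqref{e.initial} and Lemma~\ref{l.conjugate} applied to $\hat a$. Indeed, when $a_k<1$, the optimal path there is of the form $\hat\pi$, and the case $a_k=1$ follows by monotone convergence.
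\end{proof}

\subsection{The tilted variational formula}

For $a\in\mcl Q_{\le1}^\sS$, we set
\begin{gather*}
\mcl E(a):=\int_0^1\Big(\sum_{s\in\sS}\lambda_sq^sa^s+t\xi(\lambda a)\Big),\qquad\mcl P^m(a):=(1-m)\mcl E(a)-\sum_{s\in\sS}\lambda_s\mcl S_m(a^s),\\
f^m_\lambda(t,q):=\max_{a\in\mcl Q_{\le1}^\sS}\mcl P^m(a),\qquad\beta:=(1+t+|q|_{L^1})^{1/2}.
\end{gather*}
The maximum exists, because $\mcl Q_{\le1}$ is compact in $L^1$, $\mcl E$ is continuous, and $\mcl S_m$ is lower semicontinuous by Fatou's lemma. By Lemma~\ref{l.conjugate}, $f^0_\lambda$ is the function $f_\lambda$ of \eqref{e.hopf} with $h=0$. The next lemma holds for any probability vector $\lambda$ with positive entries.

\begin{lemma}[Estimates at a maximizer]
\label{l.apriori}
Let $\lambda_s'\in[\lambda_s/2,\lambda_s]$, and let $a$ maximize $(1-m)\mcl E(a)-\sum_s\lambda'_s\mcl S_m(a^s)$. For each $s$, the functions $g_s:=(1-m)g_{a^s}$ and $\phi_s(r):=1-r-g_s(r)$ satisfy
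\begin{equation}
\label{e.apriori}
\int_0^1\frac{g_s(r)}{(1-r)\phi_s(r)^2}\,\d r\le C\beta^2,\qquad\sup_{r<1}\frac{1-r}{\phi_s(r)}\le C\beta,\qquad\mcl S_m(a^s)\le C\beta .
\end{equation}
If moreover $m\le1/2$ and $m'\in[0,1)$ is such that $|m'-m|\le c/\beta$, then
\begin{equation}
\label{e.taylor}
\big|\mcl P^{m'}(a)-\mcl P^m(a)-(m'-m)\dot{\mcl P}^m(a)\big|\le C\beta^3(m'-m)^2,
\end{equation}
where $\dot{\mcl P}^m(a):=-\mcl E(a)+\frac12\sum_s\lambda_s\int_0^1g_{a^s}/\phi_s^2$.
\end{lemma}

\begin{proof}
We drop the index $s$ from $g$ and $\phi$. Comparison with the null path shows that $\mcl S_m(a^s)<\infty$. The function $\phi$ is concave and nonincreasing, vanishes at $1$, and is positive on $[0,1)$. Replacing $a^s$ by $(a^s-\eps)_+$ lowers $\mcl E$ by at most $C\eps\lambda_s\beta^2$, and replaces $g$ by $g(\cdot+\eps)$. Using maximality, dividing by $\eps$ and applying Fatou's lemma, we get
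\[
J:=\int_0^1\frac{|g'|}{\phi^2}\le C\beta^2 .
\]
Since $g$ is convex and $g(1)=0$, we have $g(r)\le(1-r)|g'(r)|$. This gives the first bound in \eqref{e.apriori}. It also gives $2\mcl S_m(a^s)\le\int_0^1|g'|/\phi\le J^{1/2}$, by the Cauchy--Schwarz inequality. Next, $J\ge(1-\phi(0))/\phi(0)^2$, so $1/\phi(0)\le1+J^{1/2}$. The second bound follows since $\phi(r)\ge(1-r)\phi(0)$.

Changing $m$ to $m'$ replaces $\phi$ by $\phi+\eps g$, with $\eps:=(m'-m)/(1-m)$. As $g\le1-r\le C\beta\phi$, we have $|\eps|g\le\phi/2$ if $c$ is small enough. Then
\[
0\le\frac1{\phi+\eps g}-\frac1\phi+\frac{\eps g}{\phi^2}\le\frac{2\eps^2g^2}{\phi^3}\le C\beta\eps^2\frac g{\phi^2},
\]
and integrating gives \eqref{e.taylor}.
\end{proof}

The next three sections are devoted to the following estimate.

\begin{proposition}[Comparison at a given tilt]
\label{p.tilted}
For every $t\ge0$ and $q\in\mcl Q_1^\sS$,
\begin{align}
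\bar F_N^m(t,q)&\le f_\lambda^m(t,q)+C\Big(\frac t{mN^2}\Big)^{1/3}+\frac{C\beta}N&&\text{for }m\in(0,1),\label{e.upper}\\
\bar F_N^m(t,q)&\ge f_\lambda^m(t,q)&&\text{for }m\in[0,1).\label{e.lower}
\end{align}
\end{proposition}

All the terms are continuous in $q$ and under truncation of $\xi$. In the proof, we may therefore assume that $q$ is a step path and that $\xi$ is a polynomial of degree at most $K$.

\section{Fluctuations of the overlaps}
\label{s.overlap}

In this section, $Q$ lies in the interior of $\mcl C$. We let $\delta_{j,\kappa}\in[0,1]$ be the standard deviation of $\msf r^\kappa$ for replicas at level $j$, and we set $\msf A_{j,\kappa}:=\bE|A_{j,\kappa}|^2$. This number is positive by \eqref{e.hessian}, since $\Phi_\kappa$ is not constant. For $\mu>0$, we consider the block of levels
\[
\mcl B_\mu:=\{j\in\{0,\ldots,k\}:\ \mu<m_{j+1}\le2\mu\},\qquad\text{for which}\qquad\sum_{j\in\mcl B_\mu}w_j\le2\mu .
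\]
Our goal is the following estimate. It assumes no bound on $\msf A_{j,\kappa}$, which may vary wildly with $j$.

\begin{proposition}[Weighted cubic estimate]
\label{p.cubic}
There is a universal constant $C$ such that, for every $\kappa\in\mcl K$ and $\mu>0$,
\[
\sum_{j\in\mcl B_\mu}w_j\,\frac{\delta_{j,\kappa}^3}{\msf A_{j,\kappa}}\le\frac C\mu .
\]
\end{proposition}

The observable $D_j$ used below, the Brascamp--Lieb bound on its averages, and the comparison with averages on both sides of a level all come from \cite{AL}. What we add is the choice of weights adapted to $\msf A_{j,\kappa}$, and the selection of a different window for each level. We fix $\kappa$ and $\mu$. For $j\in\mcl B_\mu$ and a nonempty set $W\subset\mcl B_\mu$, we set
\[
D_j:=|\Phi_\kappa(\sigma)-M_{j,\kappa}|^2,\qquad\iota_j:=\frac{\mu w_j}{\msf A_{j,\kappa}},\qquad I(W):=\sum_{j\in W}\iota_j,\qquad D_W:=\frac1{I(W)}\sum_{j\in W}\iota_jD_j .
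\]

\subsection{Averages over several levels}

\begin{lemma}
\label{l.BL}
Under $\bP$, we have $\Var(D_W)\le4/I(W)$.
\end{lemma}

\begin{proof}
The Brascamp--Lieb inequality \cite[Theorem~4.1]{BrL} states that, under a probability density $e^{-\mcl U}$ with $\nabla^2\mcl U$ positive definite, the variance of a smooth function $F$ is at most the mean of $\nabla F\cdot(\nabla^2\mcl U)^{-1}\nabla F$. We apply it to the conditional law of $y=(y_0,\ldots,y_k)$ given $\sigma$. For a direction $\dot y$, let $\dot x_j:=\dot y_0+\cdots+\dot y_j$. By \eqref{e.density}, the Hessian of the potential is positive definite, and
\[
\dot y\cdot\nabla^2\mcl U\,\dot y\ge\sum_{j=0}^kw_j\,\dot x_j\cdot A_j\dot x_j .
\]
Let $c_j:=\iota_j/I(W)$, and view $V_j:=\Phi_\kappa(\sigma)-M_{j,\kappa}$ as an element of $\mcl H$. The derivative of $D_W$ in the direction $\dot y$ is $-2\sum_{j\in W}c_jV_j\cdot A_j\dot x_j$. The Cauchy--Schwarz inequality therefore gives
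\[
\nabla D_W\cdot(\nabla^2\mcl U)^{-1}\nabla D_W\le4\sum_{j\in W}\frac{c_j^2}{w_j}V_j\cdot A_jV_j .
\]
Both $\bP$ and $D_W$ are invariant under $\msf O$, which is transitive on $\Sigma_N$. Hence $\bE[D_W\mid\sigma]$ is constant, and $\Var(D_W)$ is the mean of the conditional variance. By \eqref{e.hessian}, we have $\bE[V_j\cdot A_jV_j]=\bE\tr(A_{j,\kappa}\Gamma_{j,\kappa})\le\msf A_{j,\kappa}/\mu$. We obtain $\Var(D_W)\le4\sum_{j\in W}c_j^2/\iota_j=4/I(W)$.
\end{proof}

For the rest of the section, we omit the subscript $\kappa$ from $\Phi$, $M_j$, $\Gamma_j$, $p_j$, $\delta_j$ and $\msf A_j$.

\begin{lemma}
\label{l.window}
Let $j^-\le j\le j^+$ belong to $\mcl B_\mu$, and let $W^-:=\{j^-,\ldots,j\}$ and $W^+:=\{j,\ldots,j^+\}$. Then
\[
\delta_j\le12\eta,\qquad\text{where}\quad\eta:=p_{j^+}-p_{j^-}+I(W^-)^{-1/2}+I(W^+)^{-1/2}.
\]
\end{lemma}

\begin{proof}
We write $\|\cdot\|$ for the norm of $L^2(\bP)$. Expanding each replica around $M_j$ gives
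\begin{equation}
\label{e.three}
\delta_j^2=\big\||M_j|^2-p_j\big\|^2+\|\Gamma_j\|^2+2\|M_j\cdot(\Phi-M_j)\|^2 .
\end{equation}
We show that each of these three norms is at most $6\eta$. Let $D^\pm:=D_{W^\pm}$ and $c_l^\pm:=\iota_l/I(W^\pm)$. Since $\bE D_l=1-p_l$, Lemma~\ref{l.BL} gives $\|D^\pm-(1-p_j)\|\le2\eta$. By the martingale property,
\[
\bE_jD^\pm=1-|M_j|^2\mp U^\pm,\qquad\text{where}\quad U^\pm:=\sum_{l\in W^\pm}c^\pm_l\,\bE_j|M_l-M_j|^2\ge0 .
\]
Thus $U^-+U^+=\bE_j[D^--D^+]$, and so $\|U^\pm\|\le4\eta$. It follows that $\||M_j|^2-p_j\|\le6\eta$.

For $l\in W^+$, we have $\Gamma_j=\bE_j\Gamma_l+\Cov_j(M_l)$, hence $|\Gamma_j|\le\bE_j|\Gamma_l|+\bE_j|M_l-M_j|^2$. Also $\|\Gamma_l\|^2\le\msf A_l/\mu^2$ by \eqref{e.hessian}. Averaging over $l$, we get
\[
\|\Gamma_j\|\le\Big(\sum_{l\in W^+}\frac{c^+_l\msf A_l}{\mu^2}\Big)^{1/2}+\|U^+\|\le\Big(\frac2{I(W^+)}\Big)^{1/2}+4\eta\le6\eta .
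\]

Finally, let $\bar M:=\sum_{l\in W^-}c_l^-M_l$. We have $D^--\bE_jD^-=-2\bar M\cdot(\Phi-M_j)$, and therefore $\|\bar M\cdot(\Phi-M_j)\|\le\eta$. Since $|M_j-\bar M|^2\le U^-$,
\[
\|(M_j-\bar M)\cdot(\Phi-M_j)\|^2\le\bE\big[U^-|\Gamma_j|\big]\le24\eta^2 .
\]
The last norm in \eqref{e.three} is thus at most $6\eta$ as well.
\end{proof}

\subsection{Choice of the windows}

\begin{lemma}
\label{l.covering}
Let $P:\R_+\to\R$ be nondecreasing and right-continuous, with total variation at most $3$. The function $\omega(z):=\inf_{r>0}\{P(z+r)-P(z)+r^{-1/2}\}$ satisfies $\int_0^\infty\omega^3\le108$.
\end{lemma}

\begin{proof}
Let $z_0:=0$ and $z_{n+1}:=\inf\{z>z_n:P(z)-P(z_n)\ge(z-z_n)^{-1/2}\}$, so that $z_{n+1}\ge z_n+1/9$. If $z_{n+1}=\infty$, then $P$ is constant and $\omega$ vanishes on $[z_n,\infty)$. In this case, we put $\Delta_n:=0$ and stop. Otherwise,
\[
\Delta_n:=P(z_{n+1})-P(z_n)\ge(z_{n+1}-z_n)^{-1/2}\ge P(z_{n+1}-)-P(z_n).
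\]
Let $z_n\le z<z_{n+1}<\infty$. Letting $r$ increase to $z_{n+1}-z$ gives $\omega(z)\le2(z_{n+1}-z)^{-1/2}$. Letting $r$ increase to $z_{n+2}-z$ gives $\omega(z)\le\Delta_n+2\Delta_{n+1}$. Since $\int_0^\infty\min(B,2r^{-1/2})^3\,\d r=12B$ for $B\ge0$, we conclude that $\int_0^\infty\omega^3\le36\sum_n\Delta_n\le108$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p.cubic}]
Let $L:=I(\mcl B_\mu)$, and divide $[0,L)$ into consecutive intervals $J_j$ of lengths $\iota_j$, for $j\in\mcl B_\mu$. Let $P$ be equal to $p_j$ on $J_j$, to $-1$ on $(-\infty,0)$, and to $2$ on $[L,\infty)$. For $z\in J_j$ and $r,r'>0$, we have
\[
\delta_j\le12\big(P(z+r)-P(z-r')+r^{-1/2}+r'^{-1/2}\big).
\]
Indeed, if $z+r\in J_{j^+}$ and $z-r'\in J_{j^-}$, then $I(W^+)\ge r$ and $I(W^-)\ge r'$, and Lemma~\ref{l.window} applies. If one of the two points falls outside $[0,L)$, then the right side exceeds $1$.

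Let $\omega^+$ and $\omega^-$ be the functions of Lemma~\ref{l.covering} associated with $P$ and with the right-continuous version of $-P(L-\cdot)$. Optimizing over $r$ and $r'$ gives $\delta_j\le12(\omega^+(z)+\omega^-(L-z))$ for $z$ in the interior of $J_j$. We take cubes and integrate over $[0,L)$ to obtain $\sum_{j\in\mcl B_\mu}\iota_j\delta_j^3\le C$.
\end{proof}

\section{Upper bound at positive tilt}
\label{s.upper}

We now prove \eqref{e.upper}. We write the tilted free energy as a variational problem in which each monomial has its own order parameter. We then replace these parameters, one factor at a time, by products of parameters of degree one. For an array $Q$, we write $\Delta_jQ_\kappa:=Q_{j+1,\kappa}-Q_{j,\kappa}$.

\subsection{Critical arrays}

We first relate the Hessian to the increments of $p=\nabla G(Q)$.

\begin{lemma}
\label{l.slope}
Let $Q$ be in the interior of $\mcl C$, and let $j<k$ be such that $\Delta_jQ_\kappa\le1/2$. Then $\msf A_{j,\kappa}\,\Delta_jQ_\kappa\le\Delta_jp_\kappa$.
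\end{lemma}

\begin{proof}
Let $v:=2\Delta_jQ_\kappa\le1$, $y:=y_{j+1,\kappa}$ and $A:=A_{j,\kappa}$. By \eqref{e.hessian}, we have $0\le A\le\mathrm{Id}$. Gaussian integration by parts under the conditional law of $y_{j+1}$ gives
\[
\Cov_j(y,M_{j+1,\kappa})=v\big(\bE_jA_{j+1,\kappa}+m_{j+1}\Cov_j(M_{j+1,\kappa})\big)=vA,
\]
and $\Cov_j(y)=v(\mathrm{Id}+m_{j+1}vA)\le2v\,\mathrm{Id}$. Hence
\[
v|A|^2=\bE_j\big[(M_{j+1,\kappa}-M_{j,\kappa})\cdot A(y-\bE_jy)\big]\le\big(\bE_j|M_{j+1,\kappa}-M_{j,\kappa}|^2\big)^{1/2}(2v)^{1/2}|A| .
\]
This gives $\frac v2|A|^2\le\bE_j|M_{j+1,\kappa}-M_{j,\kappa}|^2$, and we take expectations.
\end{proof}

We fix $\eps\in(0,1)$, and refine the partition so that $\max_jw_j\le\eps$. The array
\[
\widetilde Q_{j,\kappa}:=Q^{0,q}_{j,\kappa}+\eps\,\frac{j+1}{k+1}
\]
lies in the interior of $\mcl C$. Let $G^*(p):=\sup_{Q\in\mcl C}\{\la Q,p\ra-G(Q)\}$. By Lemma~\ref{l.convex},
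\begin{equation}
\label{e.fenchel}
G^*(\nabla G(Q))=\la Q,\nabla G(Q)\ra-G(Q)\qquad\text{for every }Q\in\mcl C .
\end{equation}
For a polynomial $\msf P$ in the variables $(z_\kappa)_{\kappa\in\mcl K}$ with nonnegative coefficients, we define
\begin{equation}
\label{e.V}
\mcl V(\msf P):=\max_{p\in\mcl C_1}\Big\{\la\widetilde Q,p\ra+\sum_{j=0}^kw_j\msf P(p_j)-G^*(p)\Big\}.
\end{equation}
The maximum is attained, since $\mcl C_1$ is compact and $G^*$ is lower semicontinuous.

\begin{lemma}[Critical relation]
\label{l.critical}
Let $p$ be a maximizer in \eqref{e.V}, and let $Q_j:=\widetilde Q_j+\nabla\msf P(p_j)$. Then $Q$ is in the interior of $\mcl C$, and $p=\nabla G(Q)$.
\end{lemma}

\begin{proof}
The first claim holds because $\nabla\msf P$ has nonnegative coefficients. Let $p':=\nabla G(Q)\in\mcl C_1$. We compare $p$ with the points close to it on the segment $[p,p']$. By the convexity of $G^*$, this gives $G^*(p')-G^*(p)\ge\la Q,p'-p\ra$. Together with \eqref{e.fenchel}, we get $G^*(p)\le\la Q,p\ra-G(Q)$. Thus $Q$ is an interior maximizer of $\la\cdot,p\ra-G$, and so $p=\nabla G(Q)$.
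\end{proof}

\subsection{Splitting a monomial}

Below, the constant implicit in $O(\eps)$ may depend on $N$, $q$ and the polynomials involved, but not on the partition.

\begin{proposition}
\label{p.split}
Let $m>0$ and $T>0$. Let $\msf P'$ be a polynomial with nonnegative coefficients, let $\Pi$ be a possibly constant monomial with coefficient one, and let $\kappa,\kappa',\kappa+\kappa'\in\mcl K$. For a universal constant $C$,
\[
\mcl V(\msf P'+T\Pi z_{\kappa+\kappa'})\le\mcl V(\msf P'+T\Pi z_\kappa z_{\kappa'})+C(T/m)^{1/3}+O(\eps).
\]
\end{proposition}

\begin{proof}
For $\tau\in[0,1]$, let $\msf P_\tau:=\msf P'+T\Pi\,((1-\tau)z_{\kappa+\kappa'}+\tau z_\kappa z_{\kappa'})$. The function $\tau\mapsto\mcl V(\msf P_\tau)$ is a maximum of affine functions with bounded slopes, so it is Lipschitz. Let $\tau\in(0,1)$ be a point of differentiability. Let $p$ and $Q$ be as in Lemma~\ref{l.critical} for $\msf P_\tau$, and write $\Pi_j:=\Pi(p_j)\in[0,1]$. Since $p=\nabla G(Q)$, the difference $p_{j,\kappa+\kappa'}-p_{j,\kappa}p_{j,\kappa'}$ is the covariance of $\msf r^\kappa$ and $\msf r^{\kappa'}$ for replicas at level $j$ in the system with array $Q$. Therefore
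\begin{equation}
\label{e.envelope}
-\frac{\d}{\d\tau}\mcl V(\msf P_\tau)=T\sum_{j=0}^kw_j\Pi_j\big(p_{j,\kappa+\kappa'}-p_{j,\kappa}p_{j,\kappa'}\big)\le T\sum_{j=0}^kw_j\Pi_j\delta_{j,\kappa}\delta_{j,\kappa'} .
\end{equation}

We call $j$ \emph{good} if $j<k$ and both $\Delta_jQ_\kappa$ and $\Delta_jQ_{\kappa'}$ are at most $1/2$. There are at most $1+2(Q_{k,\kappa}+Q_{k,\kappa'})$ other levels. This number is bounded independently of $\tau$ and of the partition, so these levels contribute $O(\eps)$ to \eqref{e.envelope}.

The polynomial $\partial_{z_\kappa}\msf P_\tau-\tau T\Pi z_{\kappa'}$ has nonnegative coefficients, and $p_j$ is nondecreasing in $j$. For good $j$, we deduce from this and Lemma~\ref{l.slope} that
\[
\Delta_jQ_\kappa\ge\tau T\,\Pi_j\,\Delta_jp_{\kappa'}\ge\tau T\,\Pi_j\,\msf A_{j,\kappa'}\,\Delta_jQ_{\kappa'} .
\]
The same holds with $\kappa$ and $\kappa'$ exchanged. We multiply the two inequalities and cancel the increments of $Q$, which are positive. This leaves
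\begin{equation}
\label{e.product}
\tau T\,\Pi_j\,(\msf A_{j,\kappa}\msf A_{j,\kappa'})^{1/2}\le1 .
\end{equation}
In the next display, the sums run over the good levels in $\mcl B_\mu$. By H\"older's inequality, \eqref{e.product}, the Cauchy--Schwarz inequality and Proposition~\ref{p.cubic},
\begin{align*}
\sum w_j\Pi_j\delta_{j,\kappa}\delta_{j,\kappa'}
&\le(2\mu)^{1/3}\Big(\sum w_j\Pi_j(\delta_{j,\kappa}\delta_{j,\kappa'})^{3/2}\Big)^{2/3}\\
&\le\frac{(2\mu)^{1/3}}{(\tau T)^{2/3}}\Big(\sum w_j\frac{\delta_{j,\kappa}^3}{\msf A_{j,\kappa}}\Big)^{1/3}\Big(\sum w_j\frac{\delta_{j,\kappa'}^3}{\msf A_{j,\kappa'}}\Big)^{1/3}\le\frac C{\mu^{1/3}(\tau T)^{2/3}} .
\end{align*}
The blocks with $\mu=2^im$, $i\ge0$, cover all levels. Summing over them bounds \eqref{e.envelope} by $C\tau^{-2/3}(T/m)^{1/3}+O(\eps)$, and we integrate over $\tau\in[0,1]$.
\end{proof}

\begin{proof}[Proof of \eqref{e.upper}]
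Let $T_\kappa:=Nt\xi_\kappa\lambda^\kappa$, and consider the two polynomials
\[
\msf P_{\mathrm{in}}:=\sum_{\kappa\in\mcl K}T_\kappa z_\kappa,\qquad\msf P_{\mathrm{out}}:=\sum_{\kappa\in\mcl K}T_\kappa\prod_{s\in\sS}z_{e_s}^{\kappa_s}.
\]
Let $Q_{j,\kappa}:=\widetilde Q_{j,\kappa}+T_\kappa$. Testing \eqref{e.V} with $p=\nabla G(Q)$, and using \eqref{e.fenchel} and $\nabla G\ge0$, we find
\[
\mcl V(\msf P_{\mathrm{in}})\ge G(Q)\ge G(Q^{t,q})=N\bar F_N^m(t,q).
\]
We pass from $\msf P_{\mathrm{in}}$ to $\msf P_{\mathrm{out}}$ by applying Proposition~\ref{p.split} a total of $|\kappa|-1$ times to each nonzero term $T_\kappa z_\kappa$, removing one factor of degree one each time. Since $\xi$ converges everywhere, its coefficients decay faster than any exponential, and so $\sum_\kappa|\kappa|\xi_\kappa^{1/3}<\infty$. Hence
\[
N\bar F_N^m(t,q)\le\mcl V(\msf P_{\mathrm{out}})+C(Nt/m)^{1/3}+O(\eps).
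\]
Given $p\in\mcl C_1$, let $a^s:=p_{\cdot,e_s}$. Restricting the supremum that defines $G^*$ to arrays supported in degree one gives $G^*(p)\ge\sum_s\Psi^*_{N_s}(a^s)$. By \eqref{e.initial.dual},
\[
\mcl V(\msf P_{\mathrm{out}})\le\max_{a\in\mcl Q_{\le1}^\sS}\Big\{N(1-m)\mcl E(a)-\sum_{s\in\sS}(N_s-1)\mcl S_m(a^s)\Big\}+C+O(\eps).
\]
As $N_s\ge2$, Lemma~\ref{l.apriori} applies with $\lambda_s'=(N_s-1)/N$. It shows that $\mcl S_m(a^s)\le C\beta$ at a maximizer, so the maximum is at most $Nf^m_\lambda(t,q)+C\beta$. We conclude by letting $\eps\to0$.
\end{proof}

\section{The lower bound}
\label{s.lower}

To prove \eqref{e.lower}, we bound $G$ from below by a tangent plane, as in \cite[Section~6]{BCHIM}. We take this plane at a point where there is no interaction. At such a point, the following inequality gives a sign to the error term, so no concentration estimate is needed.

\begin{lemma}[Moments of the overlaps]
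\label{l.moments}
If $Q\in\mcl C$ is supported in degree one, then $p=\nabla G(Q)$ satisfies $p_{j,\kappa}\ge\prod_sp_{j,e_s}^{\kappa_s}$ for every $j$ and $\kappa$.
\end{lemma}

\begin{proof}
The species are independent. It thus suffices to consider one species and to show that $\bE\,\msf r^l\ge(\bE\,\msf r)^l$ for replicas at level $j$. For even $l$, this is Jensen's inequality. Let $l$ be odd. By continuity, we may assume that the increments of degree one are positive. Since the functions $X_i$ are radial, the joint density $\msf k(\sigma,\sigma')$ of the two replicas is obtained along the chain
\[
\sigma,\ x_k,\ \ldots,\ x_{j+1},\ x_j,\ x'_{j+1},\ \ldots,\ x'_k,\ \sigma'
\]
by composing kernels of the form $e^{b\,x\cdot x'}$, with $b>0$, with respect to rotation-invariant measures.

Let $x\mapsto\bar x$ be the reflection across a hyperplane through the origin, and let $\mathbb H$ be one of the two open half-spaces. Each of these kernels satisfies $\msf k(\bar x,\bar x')=\msf k(x,x')$, and $\msf k^-(x,x'):=\msf k(x,x')-\msf k(x,\bar x')\ge0$ for $x,x'\in\mathbb H$. These properties are stable under composition. Indeed, if $\msf k_3(x,x')=\int\msf k_1(x,z)\msf k_2(z,x')\nu(\d z)$ with $\nu$ rotation invariant, then
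\[
\msf k_3^-(x,x')=\int_{\mathbb H}\msf k_1^-(x,z)\,\msf k_2^-(z,x')\,\nu(\d z).
\]
Choosing the hyperplane orthogonal to $\sigma'$, we get $\msf k(\sigma,\sigma')\ge\msf k(\sigma,-\sigma')$ whenever $\sigma\cdot\sigma'>0$. Hence $\vartheta(B):=\bP(\msf r\in B)-\bP(-\msf r\in B)$ defines a nonnegative measure on $(0,1]$ of mass at most one. By H\"older's inequality, $\bE\,\msf r^l=\int r^l\,\d\vartheta\ge(\int r\,\d\vartheta)^l=(\bE\,\msf r)^l$.
\end{proof}

\begin{proof}[Proof of \eqref{e.lower}]
Every element of $\mcl Q_{\le1}$ is a uniform limit from below of step paths with values in $[0,1)$, and $\mcl S_m$ is monotone. It is therefore enough to show that $\bar F_N^m(t,q)\ge\mcl P^m(a)$ when each $a^s$ is such a path. We take a partition common to $a$ and $q$.

For small $\eps>0$, we have $\Psi_{N_s}^*(a^s+\eps)<\infty$ by \eqref{e.initial.dual}. The function $\la\cdot,a^s\ra-\Psi_{N_s}$ thus tends to $-\infty$ at infinity on the cone of nonnegative nondecreasing sequences, and has a maximizer $\pi^s$. Let $Q$ have components $\pi^s$ in degree one and vanish otherwise. Let $p:=\nabla G(Q)$ and $\bar a^s:=p_{\cdot,e_s}=\nabla\Psi_{N_s}(\pi^s)$. The first-order conditions for $\pi^s$ are
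\begin{equation}
\label{e.KKT}
\la\pi^s,\bar a^s-a^s\ra=0,\qquad\la\pi',\bar a^s-a^s\ra\ge0\quad\text{for every $\pi'$ in the cone.}
\end{equation}
By Lemma~\ref{l.convex} and the equality in \eqref{e.KKT}, and then by Lemma~\ref{l.moments} and \eqref{e.initial.dual},
\begin{align*}
N\bar F_N^m(t,q)&\ge G(Q)+\la Q^{t,q}-Q,p\ra=\la Q^{t,q},p\ra-\sum_{s\in\sS}\Psi^*_{N_s}(a^s)\\
&\ge N(1-m)\mcl E(\bar a)-\sum_{s\in\sS}N_s\mcl S_m(a^s).
\end{align*}
At each point of the segment from $a$ to $\bar a$, the components of the gradient of $\mcl E$ are nonnegative nondecreasing sequences. The inequality in \eqref{e.KKT} thus gives $\mcl E(\bar a)\ge\mcl E(a)$, which completes the proof.
\end{proof}

\section{Proof of the main result}
\label{s.conclusion}

Proposition~\ref{p.tilted} assumes that $h=0$, and its upper bound degenerates as $m\to0$. We first obtain a bound that is uniform in $m$, and then add the external field.

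\subsection{Removal of the tilt}
\label{s.untilt}

\begin{proposition}
\label{p.uniform}
For every $m\in[0,1)$, $t\ge0$ and $q\in\mcl Q_1^\sS$,
\[
0\le\bar F_N^m(t,q)-f^m_\lambda(t,q)\le C\beta N^{-4/7}.
\]
\end{proposition}

\begin{proof}
The lower bound is \eqref{e.lower}. Let $\mu:=c\beta^{-1}N^{-2/7}$, with $c\le1/4$ as in Lemma~\ref{l.apriori}. For $m\ge\mu$, the upper bound follows from \eqref{e.upper}, since $t\le\beta^2$. Let now $m<\mu$. We apply \eqref{e.taylor} at a maximizer of $\mcl P^{m+\mu}$, with $m'=m$ and with $m'=m+2\mu$. The linear terms cancel in the sum, and we get
\[
f_\lambda^m+f_\lambda^{m+2\mu}\ge2f_\lambda^{m+\mu}-C\beta^3\mu^2 .
\]
By Lemma~\ref{l.concave}, the case already treated, and \eqref{e.lower},
\[
\bar F_N^m\le2\bar F_N^{m+\mu}-\bar F_N^{m+2\mu}\le2f_\lambda^{m+\mu}-f_\lambda^{m+2\mu}+C\beta N^{-4/7}\le f_\lambda^m+C\beta N^{-4/7}.\qedhere
\]
\end{proof}

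\subsection{External fields}
\label{s.field}

A deterministic field breaks the symmetry under $\msf O$. We compare it with a Gaussian field, which preserves this symmetry. The notation $\bar F_N^m$ and $f^m_\lambda$ still refers to the model with $h=0$, and we write $h^2:=((h^s)^2)_{s\in\sS}$.

\begin{proof}[Proof of Theorem~\ref{t.main}]
\emph{Step 1: Gaussian fields.} Fix $t$ and $q$, and write $\lambda=\lambda_N$. We regard $L(h):=-\bar F_N(t,q)$ and $L_\infty(h):=-f_\lambda(t,q)$ as functions of $h$. The function $L$ is convex and even in each coordinate, hence nondecreasing in each $|h^s|$. It is $\lambda_s$-Lipschitz in $h^s$, and by \eqref{e.CM}, so is $L_\infty$.

Let $\msf g$ be a standard Gaussian vector in $\R^N$, and let $\chi_s:=|\msf g^{(s)}|/\sqrt{N_s}$. Adding $h^2/2$ to $q$ adds the field $h^s\msf g^{(s)}$ to species $s$, along with its compensation term. By rotation invariance,
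\[
\E L(h\chi)=\tfrac12\lambda\cdot h^2-\bar F_N^0(t,q+h^2/2).
\]
Letting the size tend to infinity with fixed proportions, and using \eqref{e.CM}, we obtain
\begin{equation}
\label{e.shift}
L_\infty(h)=\tfrac12\lambda\cdot h^2-f^0_\lambda(t,q+h^2/2).
\end{equation}
Proposition~\ref{p.uniform} then gives
\begin{equation}
\label{e.averaged}
L_\infty(h)-\eps_N\le\E L(h\chi)\le L_\infty(h),\qquad\eps_N:=C(1+t+|q|_{L^1}+|h|^2)^{1/2}N^{-4/7}.
\end{equation}

\smallskip
\noindent\emph{Step 2: The first inequality in \eqref{e.main}.} The density of $\chi_s$ is unimodal, with mode $\chi_s^*:=(1-1/N_s)^{1/2}$. Since $\Var|\msf g^{(s)}|\le1$, we have $\E\chi_s\ge\chi_s^*\ge1-1/N_s$. Jensen's inequality and \eqref{e.averaged} give $L(h\chi^*)\le L_\infty(h)$. By the Lipschitz bound,
\begin{equation}
\label{e.field.upper}
L(h)\le L_\infty(h)+|h|_1/N\qquad\text{for every }h\in\R^\sS .
\end{equation}

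\smallskip
\noindent\emph{Step 3: The second inequality in \eqref{e.main}.} Let $a$ be a maximizer for $f^0_\lambda(t,q+h^2/2)$, and let $\theta_s:=1-\int_0^1a^s$. Using $a$ as a competitor in \eqref{e.shift}, we see that, for every $h'\in\R^\sS$,
\begin{equation}
\label{e.touch}
L_\infty(h')\le\msf T(h'):=L_\infty(h)+\frac12\sum_{s\in\sS}\lambda_s\theta_s\big((h'^s)^2-(h^s)^2\big).
\end{equation}
Equality holds at $h$, so the Lipschitz bound on $L_\infty$ forces $|h^s|\theta_s\le1$. By \eqref{e.field.upper}, the function $\msf D(h'):=\msf T(h')+|h'|_1/N-L(h')$ is nonnegative. By \eqref{e.averaged} and $\E\chi_s^2=1$, we have $\E\msf D(h\chi)\le\eps_N+|h|_1/N$.

Let $\widetilde\chi:=(\chi+\chi^*)/2$. By unimodality, the density of $\widetilde\chi_s$ is at most twice that of $\chi_s$. Hence $\E\msf D(h\widetilde\chi)\le2^{|\sS|}(\eps_N+|h|_1/N)$. Also $\E\widetilde\chi_s^2\ge(\chi_s^*)^2=1-1/N_s$, and thus $\E\msf T(h\widetilde\chi)\ge L_\infty(h)-|h|_1/(2N)$. Using the monotonicity and convexity of $L$, the inequality $L\ge\msf T-\msf D$, and \eqref{e.averaged}, we conclude that
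\[
L(h)\ge L(h\chi^*)\ge2\E L(h\widetilde\chi)-\E L(h\chi)\ge L_\infty(h)-\frac{|h|_1}N-2^{|\sS|+1}\Big(\eps_N+\frac{|h|_1}N\Big).
\]
This is the required bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c.ground}]
Take $t=b^2/2$, $q=0$ and the field $bh$. Then $t\xi(\lambda_N)-\bar F_N(t,0)$ is $N^{-1}$ times the expected logarithm of the partition function at inverse temperature $b$. It is convex in $b$ and vanishes at $b=0$. By \eqref{e.CM}, the same is true of $t\xi(\lambda_N)-f_{\lambda_N}(t,0)$. After division by $b$, both quantities are therefore nondecreasing, and the first one converges to the normalized expected maximum. We divide \eqref{e.main} by $b$ and let $b\to\infty$.
\end{proof}

\section{Gaussian fluctuations and models of degree at least three}
\label{s.fluct}

Theorems~\ref{t.clt} and~\ref{t.cubic} both follow from the behavior of $f^m_\lambda$ near $m=0$, which we study first. We fix $t$ and $h$, assume that $\lambda_N\to\lambda\in(0,1]^\sS$, and allow the constants to depend on these data. All tilted quantities are evaluated at the constant path $q=h^2/2$, so that $\mcl P^0$ is the functional \eqref{e.CS}. We write $\mcl P_N^m$ for the functional with proportions $\lambda_N$.

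\subsection{The derivative in the tilt}

Let $\Xi(x):=t\xi(\lambda x)+\frac12\sum_s\lambda_s(h^s)^2x_s$, so that $\mcl E(a)=\int_0^1\Xi(a)$. The uniqueness in the next lemma, and its derivation from a concave problem, are in \cite{convex}.

\begin{lemma}[Optimality condition]
\label{l.optimal}
The functional $\mcl P^0$ has a unique maximizer $a_*$. Let $\phi_s(r):=1-r-g_{a_*^s}(r)$ and
\[
\Theta(x):=\Xi(x)-\frac12\sum_{s\in\sS}\lambda_s\int_0^{x_s}\frac{x_s-r}{\phi_s(r)^2}\,\d r,\qquad x\in[0,1)^\sS .
\]
For every $u\in[0,1)$, the point $a_*(u)$ maximizes $\Theta$ over $[0,1)^\sS$. Moreover, $\dot{\mcl P}^0(a_*)=-\max\Theta$.
\end{lemma}

\begin{proof}
We extend $\mcl P^0$ to probability measures $\nu$ on $[0,1]^\sS$, replacing $\mcl E(a)$ by $\int\Xi\,\d\nu$ and $g_{a^s}(r)$ by $\int(x_s-r)_+\d\nu$. Let $a$ be the vector of quantile functions of the marginals of $\nu$. Then $\int x^\kappa\,\d\nu\le\int_0^1a^\kappa$. To see this, write each factor as $x_s=\int_0^1\mathbf 1_{\{x_s>r\}}\d r$, and bound the probability of an intersection by the smallest of the probabilities; this bound is an equality for the law of $a$. Hence the law of a maximizing path is a maximizer among all measures. Since $\phi\mapsto1/\phi$ is strictly convex, two maximizers have the same functions $g_{a^s}$, and these functions determine the path.

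If $a_*^s(u)=1$ for some $u<1$, then $\phi_s(r)\le u(1-r)$ and $\mcl S_0(a_*^s)=\infty$. Thus $a_*$ takes values in $[0,1)^\sS$. Let $\nu_*$ be its law, and let $x\in[0,1)^\sS$. We differentiate the functional along $(1-\eps)\nu_*+\eps\delta_x$ at $\eps=0$, where $\delta_x$ is the Dirac mass. This changes $\phi_s$ by at most $\eps(1-r)\le C\eps\phi_s$, and \eqref{e.apriori} justifies the differentiation under the integral. We obtain
\[
\Theta(x)\le\int_0^1\Theta(a_*(u))\,\d u=-\dot{\mcl P}^0(a_*),
\]
the equality being Fubini's theorem. Hence $a_*(u)$ maximizes $\Theta$ for almost every $u$, and then for every $u$ by right-continuity.
\end{proof}

\begin{lemma}
\label{l.derivative}
Let $m_N\to0$, and let $a_N$ maximize $\mcl P_N^{m_N}$. Then $a_N\to a_*$ in $L^1$, $f_{\lambda_N}^{m_N}\to f_\lambda^0$, and
\begin{equation}
\label{e.derivative}
f^{m_N}_{\lambda_N}-f^0_{\lambda_N}=-m_N\big(\max\Theta+o(1)\big).
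\end{equation}
\end{lemma}

\begin{proof}
Since $\mcl S_m\le\mcl S_0$, testing with $a_*$ gives $\liminf f_{\lambda_N}^{m_N}\ge f^0_\lambda$. Along a subsequence on which $a_N$ converges to some $a$, Fatou's lemma gives $\limsup\mcl P_N^{m_N}(a_N)\le\mcl P^0(a)$. Compactness and uniqueness yield the first two claims.

We next check that $\dot{\mcl P}_N^{m_N}(a_N)\to\dot{\mcl P}^0(a_*)$. The functions $g_{a_N^s}$ converge uniformly. By \eqref{e.apriori}, the integrands $g/\phi^2$ are bounded on $[0,1-\eps]$, and their integrals over $[1-\eps,1]$ are at most $C\eps$, uniformly in $N$. This proves the convergence. The same argument applies to the maximizer $a_N^0$ of $\mcl P_N^0$. Finally, \eqref{e.taylor} gives
\[
m_N\dot{\mcl P}_N^0(a_N^0)-Cm_N^2\le f^{m_N}_{\lambda_N}-f^0_{\lambda_N}\le m_N\dot{\mcl P}_N^{m_N}(a_N)+Cm_N^2,
\]
and \eqref{e.derivative} follows from Lemma~\ref{l.optimal}.
\end{proof}

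\subsection{The central limit theorem}

\begin{proof}[Proof of Theorem~\ref{t.clt}]
\emph{Step 1: Gaussian fields.} Let $L_N(h')$ be the random variable $-F_N(t)$ computed with the field $h'$. Let $\chi$ be as in Subsection~\ref{s.field}, independent of $H_N$, and set $Y_N:=\sqrt N\,(L_N(h\chi)+f_{\lambda_N}(t,0))$. By rotation invariance and \eqref{e.shift}, $Y_N$ has the law of $N^{-1/2}(\log Z+Nf^0_{\lambda_N})$, where $Z$ is the partition function \eqref{e.moment} with $q=h^2/2$ and no deterministic field. For $\zeta>0$ and $m_N:=\zeta N^{-1/2}$, Proposition~\ref{p.uniform} and \eqref{e.derivative} give
\[
\log\E e^{\zeta Y_N}=\zeta\sqrt N\big(f^0_{\lambda_N}-\bar F_N^{m_N}\big)=\zeta\sqrt N\big(f^0_{\lambda_N}-f^{m_N}_{\lambda_N}\big)+O(N^{-1/14})\longrightarrow\zeta^2\max\Theta .
\]
The laws of $Y_N$ tilted by $e^{Y_N}$ thus have convergent Laplace transforms near the origin, and converge weakly. Undoing the tilt, we see that the law of $Y_N$ converges vaguely, hence weakly, to the centered Gaussian law with variance $2\max\Theta$.

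\smallskip
\noindent\emph{Step 2: Deterministic fields.} By Theorem~\ref{t.main}, \eqref{e.shift}, Lemma~\ref{l.derivative} and Gaussian concentration, the convex functions $L_N$ converge pointwise in probability to $h'\mapsto\frac12\lambda\cdot h'^2-f^0_\lambda(t,h'^2/2)$. This limit is convex, and is touched from above at $h$ by a quadratic function, as in \eqref{e.touch}. It is therefore differentiable at $h$, with gradient $(\lambda_s\theta_sh^s)_{s\in\sS}$. We apply \cite[Theorem~24.5]{Roc} along almost surely convergent subsequences. It shows that $\nabla L_N$ converges in probability to this vector, uniformly over $|h'-h|\le N^{-1/4}$. Since $\sqrt N(\chi_s-1)$ converges in law to a centered Gaussian with variance $1/(2\lambda_s)$, we deduce that
\[
Y_N=\sqrt N\big(f_{\lambda_N}(t,0)-F_N(t)\big)+\sum_{s\in\sS}\lambda_s\theta_s(h^s)^2\sqrt N(\chi_s-1)+o(1)
\]
in probability. The two main terms on the right are independent. Dividing characteristic functions shows that the first one converges in law to a centered Gaussian with variance
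\begin{equation}
\label{e.variance.max}
\msf v=2\max\Theta-\frac12\sum_{s\in\sS}\lambda_s\theta_s^2(h^s)^4\ge0 .
\end{equation}

\smallskip
\noindent\emph{Step 3: The variance.} Let $x_*:=a_*(0)$. On $[0,x_{*,s}]$, the function $\phi_s$ equals $\theta_s$, which is positive by \eqref{e.apriori}. Hence
\[
2\Theta(x)=2\Xi(x)-\sum_{s\in\sS}\frac{\lambda_sx_s^2}{2\theta_s^2}\qquad\text{for }0\le x\le x_* .
\]
Inserting $\max\Theta=\Theta(x_*)$ in \eqref{e.variance.max} gives \eqref{e.variance}. Maximality at $x_*$ also implies
\begin{equation}
\label{e.stationary}
\partial_s\Xi(x_*)\le\frac{\lambda_sx_{*,s}}{2\theta_s^2},\qquad\text{with equality if }x_{*,s}>0 .
\end{equation}
In particular, $x_s:=(h^s\theta_s)^2\le x_{*,s}$. Using $\max\Theta\ge\Theta(x)$ in \eqref{e.variance.max}, we get $\msf v\ge2t\xi(\lambda x)$. This is positive if $t>0$, $\xi\ne0$ and no $h^s$ vanishes. If $h=0$, then \eqref{e.stationary} gives
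\begin{equation}
\label{e.zero.field}
\sum_{s\in\sS}\frac{\lambda_sx_{*,s}^2}{2\theta_s^2}=t\sum_\kappa|\kappa|\xi_\kappa(\lambda x_*)^\kappa,\qquad0\le\msf v=2\max\Theta=t\sum_\kappa(2-|\kappa|)\xi_\kappa(\lambda x_*)^\kappa .
\end{equation}
Thus $\msf v=0$ when $\xi$ has no linear term.
\end{proof}

\subsection{Models of degree at least three}

\begin{proof}[Proof of Theorem~\ref{t.cubic}]
The lower bound is part of Theorem~\ref{t.main}. Since $\xi_\kappa=0$ for $|\kappa|\le2$, the second relation in \eqref{e.zero.field} forces $t\xi_\kappa(\lambda x_*)^\kappa=0$ for every $\kappa$. Hence $\max\Theta=0$, and $a_*(0)=0$ by the first relation. The same argument applies with the proportions $\lambda_N$. We denote by $a_N$ and $\Theta_N$ the corresponding objects, so that $\max\Theta_N=0$. As $\phi_s\le1$, there is $r_0>0$, independent of $N$, such that
\[
\Theta_N(x)\le C|x|^3-\frac14\sum_{s\in\sS}\lambda_{N,s}x_s^2<0\qquad\text{for }0<|x|\le r_0 .
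\]
By Lemma~\ref{l.optimal}, the path $a_N$ takes no value in this set. Choose $m\in(0,1/3)$ such that $|a_*(3m)|<r_0$. Since $a_N\to a_*$ in $L^1$ and the paths are monotone, we have $|a_N(2m)|<r_0$ for large $N$. Therefore $a_N$ vanishes on $[0,2m]$.

Since $q=0$, we have $\mcl P_N^{m'}(a)=\mcl P_N^0(\hat a)$ for every tilt $m'$, with $\hat a$ built from $m'$. In other words, $f^{m'}_{\lambda_N}$ is the maximum of $\mcl P_N^0$ over the paths that vanish on $[0,m')$. It follows that $f^m_{\lambda_N}=f^{2m}_{\lambda_N}=f^0_{\lambda_N}$ for large $N$. Lemma~\ref{l.concave} and Proposition~\ref{p.tilted}, applied with this fixed $m$, give
\[
\E F_N(t)=\bar F_N^0\le2\bar F_N^m-\bar F_N^{2m}\le f_{\lambda_N}(t,0)+CN^{-2/3}.\qedhere
\]
\end{proof}

\end{document}
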